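# The Recovery Threshold of the Schatten-$q$ plus $\ell_q$ Model for Robust PCA Tends to $1/4$ as $q\to0$

Claude

*Autonomous unpublished manuscript*

**Abstract** Nonconvex splitting methods are often tested on a robust principal component analysis (PCA) model that combines the Schatten-$q$ and entrywise $\ell_q$ quasi-norms. We ask how much adversarial corruption its global minimizer tolerates, and whether a small exponent gains anything over the convex choice $q=1$. Suppose that the low-rank part has leverage scores at most $\nu$ and that each row and column has at most $d$ errors. Let $t_q$ be the worst-case threshold on $d\nu$ for exact recovery with a suitable weight. We prove that $1/4-2q\le t_q\le 1/4-cq^3$ for $0<q\le1$, where $c>0$ is absolute. At $d\nu=1/4$, no method can recover all instances. We also construct arbitrarily large instances on which the convex model fails for every weight, while every exponent $q\le1/136$ succeeds with an explicit weight.

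**Keywords** nonconvex optimization; robust principal component analysis; Schatten quasi-norm; exact recovery; matrix scaling

**2000 MR Subject Classification** 90C26; 15A45

## 1 Introduction

Our subject is the following model for splitting a matrix $M\in\mathbb R^{n_1\times n_2}$ into a low-rank part and a sparse part:
$$\min_{L,S}\ \Phi_q(L)+\gamma\|S\|_q^q,\qquad\text{s.t. } L+S=M, \tag{1.1}$$
where $0<q\le1$, $\gamma>0$, $\Phi_q(L)=\sum_i\sigma_i(L)^q$ and $\|S\|_q^q=\sum_{i,j}|S_{ij}|^q$. For noisy data one uses
$$\min_{L,S,T}\ \Phi_q(L)+\gamma\|S\|_q^q+\frac\omega2\|T-M\|_F^2,\qquad\text{s.t. } L+S=T, \tag{1.2}$$
with $\omega>0$. Following Wang, Cao and Xu [13], Liu, Jian and Ma [11] took (1.2) with $q=1/2$ as the test problem for their Bregman-style partially symmetric ADMM. Their theory concerns critical points, whereas their experiments measure the distance to a planted pair $(L^*,S^*)$. This raises a question about the model itself: when is the planted pair its minimizer, and does nonconvexity help?

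Call $L^*$ *$\nu$-incoherent* if, in its compact singular value decomposition $U\Sigma V^\top$, every row of $U$ and $V$ has squared norm at most $\nu$. Call $S^*$ *$d$-sparse* if each of its rows and columns has at most $d$ nonzero entries. For $\nu,d>0$, let $\mathcal P(\nu,d)$ be the class of all such pairs, of any size. We say that (1.1) *recovers* $(L^*,S^*)$ if this pair is its unique global minimizer for $M=L^*+S^*$. Define
$$t_q=\sup\{t\ge0:\ \text{whenever } d\nu\le t,\ \text{some } \gamma \text{ makes (1.1) recover all of } \mathcal P(\nu,d)\}.$$
For square matrices of rank $r$, incoherence $\mu$ and corrupted fraction $\alpha$ per row and column, $d\nu$ is the familiar product $\alpha\mu r$.

An elementary example shows that $t_q\le1/4$. Let $J_l$ be the $l\times l$ matrix of ones, let $d$ be an integer, and let $w$ consist of $2d$ entries $1$ followed by $2d$ entries $-1$. The matrices $\frac12J_{4d}$ and $-\frac12ww^\top$ are $\frac1{4d}$-incoherent. Their difference $I_2\otimes J_{2d}$ is a difference of two $d$-sparse matrices. Thus two pairs in $\mathcal P(\frac1{4d},d)$ have the same sum, and no method recovers both.

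For $q=1$, Candès et al. [3] treated random supports, and Chandrasekaran et al. [4] gave the first deterministic guarantee. Hsu, Kakade and Zhang [10] and Chen et al. [5] reached the optimal order $d\nu=O(1)$. In particular, Theorem 2 of [10], with its parameter $c$ close to $1$, gives $t_1\ge1/8$. Netrapalli et al. [12] obtained the same order by alternating projections. More recently, Gong, Lai and Ma [7] studied local optimality of the planted solution in a factorized model with random errors.

On the other hand, work on (1.1) and (1.2) with $q<1$, such as [11, 13, 14], has concentrated on algorithms. For a single quasi-norm under linear measurements, the role of $q$ is understood through null space properties [8, 15]. Those arguments do not compare singular values with entries, which is what (1.1) requires. We know of no earlier result that identifies the limit of $t_q$ or shows that $t_q>t_1$ for some $q$.

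### 1.1 Main Contribution

We prove that, for an absolute constant $c>0$ and all $0<q\le1$,
$$\frac14-2q\ \le\ t_q\ \le\ \frac14-cq^3. \tag{1.3}$$
So the model approaches the limit of what any method can do, at a rate independent of the dimensions, the rank and the magnitudes of the data. No fixed exponent reaches this limit. The lower bound uses the explicit weight $\gamma=(1+q)(2\nu)^{2-q}$ and comes with an error bound for (1.2).

We also prove that $t_1\le4/17$. Hence every exponent $q<1/136$ has a strictly larger threshold than the convex model.

The lower bound in (1.3) is informative only for $q<1/8$. For the remaining exponents below $1$, including $q=1/2$, our lower bound is only $t_q>0$. All recovery statements concern global minimizers, and we do not claim that a particular algorithm finds them.

The proof writes $\Phi_q$ as an integral of log-determinants, which are the rank surrogates of [6]. At each scale, we rescale the rows and columns of the perturbation and split it into two one-sided parts. Matrix scaling was used for rank bounds in [2]. The main new step is the one-sided inequality of Lemma 2.1.

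### 1.2 Notation and Elementary Results

We write $\|X\|_*$ for the nuclear norm, $\|X\|_1$ for the entrywise $\ell_1$ norm, and $X_\Omega$ for $X$ with its entries outside $\Omega$ set to zero. For a vector $a$, put $D_a=\operatorname{diag}(e^{-a_i/2})$, and write $|a|=\sum_ia_i$ if $a\ge0$. A contraction is a matrix of spectral norm at most $1$. Empty determinants equal $1$. Let
$$\Psi(X)=\log\det(I+X^\top X)=\sum_i\log(1+\sigma_i(X)^2).$$
Part (iii) below is the determinant inequality associated with the geometric Brascamp–Lieb inequality [1].

**Lemma 1.1.** *Let $R,R'$ be contractions.*

*(i) $0\le\Psi(RXR')\le\Psi(X)\le\|X\|_F^2$ and $|\Psi(X)-\Psi(Y)|\le\|X-Y\|_*$.*

*(ii) $\Psi(X)+\Psi(RXR')\ge\Psi(RX)+\Psi(XR')$.*

*(iii) If $U$ has orthonormal columns and rows of squared norm at most $\nu$, then $\log\det(U^\top D_a^2U)\ge-\nu|a|$ for all $a\ge0$.*

*Proof.* (i) Contractions do not increase singular values, and $\log(1+x)\le x$. The Lipschitz bound holds because $\nabla\Psi(X)=2X(I+X^\top X)^{-1}$ is a contraction.

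(ii) With $G=X^\top X$ and $W=(I-R'R'^\top)^{1/2}$, we have
$$\Psi(X)-\Psi(XR')=-\log\det\big(I-WG(I+G)^{-1}W\big).$$
This is nondecreasing in $G$ for the semidefinite order, and replacing $X$ by $RX$ can only decrease $G$.

(iii) Let $(w_l)$ be an orthonormal eigenbasis of $U^\top D_a^2U$. By Jensen's inequality, the logarithm of the $l$-th eigenvalue is at least $-\sum_ia_i(Uw_l)_i^2$. Now sum over $l$. □

The next function is a smooth substitute for the matching number of the support of $X$. It is a mean-field version of the monomer–dimer free energy [9]. Let $g(x)=x-1+e^{-x}\ge0$ and
$$N(X)=\min_{a,b}\Big\{\sum_ig(a_i)+\sum_jg(b_j)+\sum_{i,j}e^{-a_i-b_j}X_{ij}^2\Big\}.$$
The expression in braces is coercive and has a positive definite Hessian. Its minimizer $(a,b)$ is therefore unique and smooth in $X$, and we call it the *scaling* of $X$. Put $\pi_{ij}=e^{-a_i-b_j}X_{ij}^2$ and $E(X)=\sum_{i,j}\pi_{ij}$. The optimality conditions give
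$$m_i:=\sum_j\pi_{ij}=1-e^{-a_i},\qquad m'_j:=\sum_i\pi_{ij}=1-e^{-b_j}. \tag{1.4}$$
Thus $a,b\ge0$ and $N(X)=|a|+|b|-E(X)$. Also, $N$ is nondecreasing in each $|X_{ij}|$, and $N(X^\top)=N(X)$.

**Lemma 1.2.** *Let $(a,b)$ be the scaling of $X$, and write $N=N(X)$, $E=E(X)$.*

*(i) The function $(u,v)\mapsto N(D_uXD_v)$ is convex, and its gradient at $0$ is $-(m,m')$.*

*(ii) For $c>0$,*
$$N(\sqrt c\,D_aX)+N(\sqrt c\,XD_b)\ge\max\{N-E,\,2E\}+2E\log c.$$

*(iii) If $\Omega$ has at most $d$ positions in each row and column, then*
$$N\ge\frac1d\sum_{(i,j)\in\Omega}\log\big(1+dX_{ij}^2/e\big).$$

*Proof.* (i) The function is a partial minimum of a jointly convex function. Its gradient is given by the envelope theorem.

(ii) By (i), $N(\sqrt c\,D_aX)\ge N-\sum_im_ia_i+E\log c$, and similarly for the columns. Hence the left side is at least
$$\sum_i(2-m_i)a_i+\sum_j(2-m'_j)b_j-2E+2E\log c.$$
It remains to use $(1+e^{-x})x\ge\max\{x,\,2(1-e^{-x})\}$ for $x\ge0$.

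(iii) Since $g\ge0$,
$$dN\ge\sum_{(i,j)\in\Omega}\big[g(a_i)+g(b_j)+de^{-a_i-b_j}X_{ij}^2\big].$$
We have $\min_x\{g(x)+se^{-x}\}=\log(1+s)$ for $s\ge0$. So each bracket is at least $\log\big(e^{g(a_i)}+dX_{ij}^2e^{g(a_i)-a_i}\big)$. Finally, $g(x)\ge0$ and $g(x)-x\ge-1$. □

### 1.3 Organization

Sect. 2 proves the recovery theorems. Sect. 3 proves the upper bound in (1.3). Sect. 4 constructs the instances that separate the nonconvex and convex models. Sect. 5 lists what remains open.

## 2 Recovery Analysis

Throughout this section we impose the following condition.

**Assumption H.** The matrix $L^*=U\Sigma V^\top$ is $\nu$-incoherent, and $S^*$ is $d$-sparse with support $\Omega$.

For a parameter $k>1$, put
$$\theta=2k-1,\qquad z_0=\frac{\theta k^2}{(k-1)^2},\qquad \mathcal C(X)=k^2\nu^2\sum_{i,j}\log\Big(1+\frac{X_{ij}^2}{k^2\nu^2}\Big).$$
Note that $\theta/k^2+\theta/z_0=1$. The constant $1/4$ will come from $k=2$. Let $\Pi_a$ and $\Pi'_b$ be the orthogonal projectors onto the orthogonal complements of the ranges of $D_aU$ and $D_bV$, respectively.

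**Lemma 2.1.** *For every $a\ge0$ and every matrix $X$ with $n_1$ rows,*
$$\log\det(U^\top D_a^2U)+\Psi(\Pi_aX)+\nu|a|+\mathcal C(X)\ \ge\ \theta\nu N\big(X/\sqrt{z_0\nu}\big). \tag{2.1}$$

*Proof.* By continuity, we may assume that the squared row norms of $U$ are at most some $\nu'<\nu$, and we may replace $z_0$ by an arbitrary $z>z_0$. Then $\eta:=1-\theta/k^2-\theta/z>0$. Let $G(a,X)$ be the left side minus the right side.

**Step 1. Reduction to an extremal pair.** Minimize $G(a+u,D_uXT)$ over $u\ge0$ and diagonal matrices $T$ with entries in $[0,1]$. By Lemma 1.1 (iii) and the monotonicity of $N$, this quantity is at least
$$(\nu-\nu')|a+u|-\theta\nu N(X/\sqrt{z\nu}).$$
So the minimum is attained. Rename the minimizing pair $(a,X)$. It suffices to show that $X=0$, because $G(a,0)\ge0$ by Lemma 1.1 (iii).

**Step 2. Optimality conditions.** Put
$$W=[D_aU,\ X],\qquad \Lambda=\operatorname{diag}(0,I),\qquad C=\Lambda+W^\top W,\qquad P=WC^{-1}W^\top,$$
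where the blocks of $\Lambda$ match those of $W$. A Schur complement shows that $C\succ0$ and that the first two terms of (2.1) add up to $\log\det C$. Also $0\preceq P\preceq I$.

If row $i$ of $W$ is multiplied by $e^{-s/2}$, the derivative of $\log\det C$ at $s=0$ is $-P_{ii}$. If a column $X_j=W\mathbf e$ is multiplied by $e^{-s/2}$, where $\mathbf e$ is the corresponding coordinate vector, the derivative is
$$-\mathbf e^\top W^\top WC^{-1}\mathbf e=-X_j^\top(I-P)X_j.$$
Here we used $W^\top(I-P)W=W^\top WC^{-1}\Lambda$ and $\Lambda\mathbf e=\mathbf e$.

For $s\ge0$, neither operation can decrease $G$. Let $m,m'$ be the vectors (1.4) for $X/\sqrt{z\nu}$, and put
$$\rho_{ij}=\frac{X_{ij}^2}{k^2\nu^2+X_{ij}^2},\qquad x_i=\nu\sum_j\rho_{ij}.$$
Using Lemma 1.2 (i), we obtain
$$P_{ii}\le\nu(1+\theta m_i-k^2x_i), \tag{2.2}$$
$$X_j^\top(I-P)X_j+k^2\nu^2\sum_i\rho_{ij}\le\theta\nu m'_j. \tag{2.3}$$
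Summing (2.3) over $j$ gives
$$\sum_ix_i\le\frac\theta{k^2}\sum_im_i. \tag{2.4}$$

**Step 3. These conditions force $X=0$.** Let $y_i=1/(1-m_i)$ and $w_j=(1-m'_j)/(z\nu)$. Then $\pi_{ij}=w_jX_{ij}^2/y_i$, so
$$w_j\Big(z\nu+\sum_i\frac{X_{ij}^2}{y_i}\Big)=1,\qquad \sum_jw_j\|X_j\|^2=\sum_iy_im_i. \tag{2.5}$$
Split $X_{ij}=\rho_{ij}X_{ij}+(1-\rho_{ij})X_{ij}$. Since $(1-\rho_{ij})^2X_{ij}^2\le k^2\nu^2\rho_{ij}$, the triangle inequality gives
$$\|P^{1/2}X_j\|\le\sum_i\sqrt{P_{ii}}\,\rho_{ij}|X_{ij}|+\Big(k^2\nu^2\sum_i\rho_{ij}\Big)^{1/2}.$$
By the Cauchy–Schwarz inequality, $\rho_{ij}^2\le\rho_{ij}$ and the first identity in (2.5),
$$w_jX_j^\top PX_j\le\sum_iy_iP_{ii}\rho_{ij}+\frac{k^2\nu^2}{z\nu}\sum_i\rho_{ij}.$$
Add $w_jX_j^\top(I-P)X_j$ to both sides, and use $w_j\le1/(z\nu)$ and (2.3). This yields
$$w_j\|X_j\|^2\le\sum_iy_iP_{ii}\rho_{ij}+\frac\theta zm'_j.$$
Summing over $j$, and using (2.2) and the second identity in (2.5), we get
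$$\sum_iy_im_i\le\sum_iy_ix_i(1+\theta m_i-k^2x_i)+\frac\theta z\sum_im_i.$$
Now add (2.4). Since $y_i(1-m_i)=1$ and $\theta+1=2k$,
$$\begin{aligned}
0&\le\sum_iy_i\Big[x_i(1+\theta m_i-k^2x_i)-m_i+(1-m_i)\big((1-\eta)m_i-x_i\big)\Big]\\
&=-\sum_i\big[y_i(kx_i-m_i)^2+\eta m_i\big].
\end{aligned}$$
Thus $m=0$, and hence $X=0$. □

**Lemma 2.2.** *Let $a,b\ge0$ and $H\in\mathbb R^{n_1\times n_2}$. Put $K=D_aHD_b$, $A=(U^\top D_a^2U)^{1/2}$ and $B=(V^\top D_b^2V)^{1/2}$. Then*
$$\begin{aligned}
\Psi(L^*+H)-\Psi(L^*)\ge{}&\big[\log\det A^2+\Psi(\Pi_aD_aH)\big]+\big[\log\det B^2+\Psi(HD_b\Pi'_b)\big]\\
&-\|K\|_F^2-\nu\|K\|_1-\big(\|I-A\|_F+\|I-B\|_F\big)\|K\|_F.
\end{aligned} \tag{2.6}$$

*Proof.* Write $Y=L^*+H$, $Y'=D_aYD_b$ and $Q=I-\Pi'_b$. We have $\Pi_aD_aL^*=0$ and $L^*D_b\Pi'_b=0$. Four applications of Lemma 1.1 (ii) therefore give
$$\begin{aligned}
\Psi(Y)+\Psi(Y')&\ge\Psi(D_aY)+\Psi(YD_b),\\
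\Psi(D_aY)+\Psi(\Pi_aK)&\ge\Psi(\Pi_aD_aH)+\Psi(Y'),\\
\Psi(YD_b)+\Psi(K\Pi'_b)&\ge\Psi(Y')+\Psi(HD_b\Pi'_b),\\
\Psi(Y')+\Psi(\Pi_aKQ)&\ge\Psi(\Pi_aK)+\Psi(Y'Q).
\end{aligned}$$
Moreover, $\Psi(K\Pi'_b)+\Psi(\Pi_aKQ)\le\|K\Pi'_b\|_F^2+\|KQ\|_F^2=\|K\|_F^2$. Adding the four inequalities, we obtain
$$\Psi(Y)\ge\Psi(\Pi_aD_aH)+\Psi(HD_b\Pi'_b)+\Psi(Y'Q)-\|K\|_F^2. \tag{2.7}$$

The matrices $\hat U=D_aUA^{-1}$ and $\hat V=D_bVB^{-1}$ have orthonormal columns, and $Q=\hat V\hat V^\top$. With $\hat K=\hat U^\top K\hat V$, we have $\hat U^\top Y'\hat V=A\Sigma B+\hat K$. Since $0\prec B\preceq I$, every matrix $X$ with the right number of columns satisfies $I+BX^\top XB\succeq B(I+X^\top X)B$. The same holds for $A$. Together with Lemma 1.1 (i), this gives
$$\Psi(Y'Q)\ge\Psi(A\Sigma B)-\|\hat K\|_*\ge\Psi(L^*)+\log\det A^2+\log\det B^2-\|\hat K\|_*. \tag{2.8}$$

Finally,
$$\hat K=U^\top D_aKD_bV+(I-A)\hat K+A\hat K(I-B).$$
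Expanding $K$ entry by entry shows that the first term has nuclear norm at most $\nu\|K\|_1$. The other two have nuclear norms at most $\|I-A\|_F\|K\|_F$ and $\|I-B\|_F\|K\|_F$. Substituting into (2.8) and (2.7) proves (2.6). □

**Lemma 2.3.** *Let $z>0$, let $(a,b)$ be the scaling of $H/\sqrt{z\nu}$, and let $N,E$ be evaluated at this matrix. Put $K=D_aHD_b$ and $\mathcal R(H)=\sum_{i,j}\min\{\nu|H_{ij}|,\nu^2\}$. Then*
$$\begin{aligned}
\Psi(L^*+H)-\Psi(L^*)\ge{}&\theta\nu\max\{N-E,\,2E\}-\nu N-\nu\Big(1+2\theta\log\frac{z_0}z+\frac54z+2\sqrt z\Big)E\\
&-\mathcal C(K)-\mathcal C(H)-\mathcal R(H),
\end{aligned} \tag{2.9}$$
*and $\mathcal C(K)\le\min\{z\nu E,\ \mathcal C(H)\}$.*

*Proof.* Apply Lemma 2.1 to $(U,a,D_aH)$ and to $(V,b,D_bH^\top)$. Then apply Lemma 1.2 (ii) with $c=z/z_0$. Since $|a|+|b|=N+E$, the two brackets in (2.6) add up to at least
$$\theta\nu\Big(\max\{N-E,\,2E\}-2E\log\frac{z_0}z\Big)-\nu(N+E)-\mathcal C(D_aH)-\mathcal C(HD_b).$$
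The scalar case of Lemma 1.1 (ii) gives $\mathcal C(D_aH)+\mathcal C(HD_b)\le\mathcal C(H)+\mathcal C(K)$.

Next, $\|K\|_F^2=z\nu E$. By (1.4),
$$\|I-A\|_F^2\le\operatorname{tr}(I-A^2)\le\nu\sum_i(1-e^{-a_i})=\nu E,$$
and likewise for $B$. From $\nu|x|\le x^2/4+\nu^2$ and $|K_{ij}|\le|H_{ij}|$, we get $\nu\|K\|_1\le\frac14\|K\|_F^2+\mathcal R(H)$. These estimates prove (2.9). The last claim follows from $\mathcal C(K)\le\|K\|_F^2$ and $|K_{ij}|\le|H_{ij}|$. □

**Theorem 2.4** (Exact recovery). *For each $0<q<1$ there are constants $c_q,C_q>0$ with the following property. Suppose that Assumption H holds, together with one of these conditions:*

*(i) $0<q<1/8$, $\ d\nu\le1/4-2q$, $\ \gamma=(1+q)(2\nu)^{2-q}$ and $\delta=q/3$;*

*(ii) $0<q<1$, $\ d\nu\le c_q$, $\ \gamma=C_q\nu^{2-q}$ and $\delta=1/2$.*

*Then, for every $H$,*
$$\Phi_q(L^*+H)+\gamma\|S^*-H\|_q^q\ \ge\ \Phi_q(L^*)+\gamma\|S^*\|_q^q+\delta\gamma\|H\|_q^q. \tag{2.10}$$
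*In particular, (1.1) recovers $(L^*,S^*)$, and $t_q\ge\max\{1/4-2q,\ c_q\}$.*

*Proof.* Write $\Delta=\Phi_q(L^*+H)-\Phi_q(L^*)$. Subadditivity of $|x|^q$ gives
$$\|S^*-H\|_q^q-\|S^*\|_q^q\ge\|H\|_q^q-2\|H_\Omega\|_q^q.$$
It therefore suffices to prove
$$\Delta\ge2\gamma\|H_\Omega\|_q^q-(1-\delta)\gamma\|H\|_q^q. \tag{2.11}$$

Let $p=q/2$, and let $\lambda$ be the measure on $(0,\infty)$ with density $\frac{p\sin\pi p}{\pi}s^{p-1}$. Direct integration gives
$$\int\log\Big(1+\frac{x^2}s\Big)\,\mathrm d\lambda=|x|^q,\qquad \int\min\Big\{\frac{|x|}{\sqrt s},1\Big\}\,\mathrm d\lambda=\frac{\sin\pi p}{\pi(1-q)}|x|^q\le\frac p{1-q}|x|^q.$$
We apply (2.9) to $L^*/\sqrt s$ and $H/\sqrt s$, and integrate. The left side becomes $\Delta$. The term $\mathcal C(H)$ becomes $(k\nu)^{2-q}\|H\|_q^q$, and $\mathcal R(H)$ becomes at most $\frac p{1-q}\nu^{2-q}\|H\|_q^q$.

Let $N_s,E_s$ be the values of $N,E$ at $H/\sqrt{sz\nu}$. By Lemma 1.2 (i), $E_s=-s\,\mathrm dN_s/\mathrm ds$. The definition of $N$ gives $N_s=O(1/s)$ as $s\to\infty$ and $N_s=O(\log(1/s))$ as $s\to0$. So $\mathcal N:=\int N_s\,\mathrm d\lambda$ is finite. Integration by parts and Lemma 1.2 (iii) yield, respectively,
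$$\int E_s\,\mathrm d\lambda=p\mathcal N,\qquad \nu\mathcal N\ge(ez)^{-p}(d\nu)^{p-1}\nu^{2-q}\|H_\Omega\|_q^q. \tag{2.12}$$
The first identity is the reason that the terms containing $E$ become negligible as $q\to0$.

**Case (i).** Take $k=2$ and $z=2$, so that $\theta=3$ and $z_0=12$. In (2.9), use the entry $N-E$ of the maximum and the bound $\mathcal C(K)\le2\nu E$. Since $8.5+6\log6+2\sqrt2<22.2$, the right side is at least
$$2\nu(N-11.1E)-\mathcal C(H)-\mathcal R(H).$$
We have $p<1/16$ and $2^{q-2}/(1-q)\le1$. Hence (2.12) gives
$$\Delta\ge(2\nu)^{2-q}\Big[\frac{2(1-11.1p)(2e)^{-p}}{(4d\nu)^{1-p}}\|H_\Omega\|_q^q-(1+p)\|H\|_q^q\Big].$$
Since $\log(2e)<1.7$, we have $(1-11.1p)(2e)^{-p}\ge1-13p$. Since $4d\nu\le1-16p$, the weighted arithmetic–geometric mean inequality gives
$$(4d\nu)^{1-p}\le(1-p)(1-16p)+p\le1-15p.$$
Finally, $(1-13p)/(1-15p)\ge1+q$ and $1+p\le(1-q/3)(1+q)$. This proves (2.11).

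**Case (ii).** Take $z=z_0$. Use the entry $2E$ of the maximum and the bound $\mathcal C(K)\le\mathcal C(H)$. Then $\Delta\ge\beta\nu\mathcal N-\frac12C_q\nu^{2-q}\|H\|_q^q$, where
$$\beta=p\Big(2\theta-1-\frac54z_0-2\sqrt{z_0}\Big)-1,\qquad C_q=4k^{2-q}+\frac q{1-q}.$$
As $k\to\infty$, we have $z_0/\theta\to1$. So we can fix $k=k(q)$ with $\beta>0$. Define $c_q$ by $\beta(ez_0)^{-p}c_q^{\,p-1}=2C_q$. Then (2.12) gives (2.11). □

**Theorem 2.5** (Stable recovery). *Under the hypotheses of Theorem 2.4, let $M=L^*+S^*+Z$, where $Z$ is arbitrary. Every global minimizer $(L,S,T)$ of (1.2) satisfies*
$$\delta\|L-L^*\|_q^q\le2\|Z\|_q^q+n_1n_2\,(2\gamma/\omega)^{q/(2-q)}.$$

*Proof.* Put $H=L-L^*$ and $R=T-M$, so that $S=S^*-H+R+Z$. Compare $(L,S,T)$ with the feasible point $(L^*,S^*+Z,M)$. Subadditivity and (2.10) give
$$\delta\gamma\|H\|_q^q\le2\gamma\|Z\|_q^q+\gamma\|R\|_q^q-\frac\omega2\|R\|_F^2.$$
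Now apply $|x|^q-\frac\omega{2\gamma}x^2\le(2\gamma/\omega)^{q/(2-q)}$ to each entry of $R$. □

**Remark.** (i) For rectangular matrices, one usually bounds the squared row norms of $U$ and $V$ by $\mu r/n_1$ and $\mu r/n_2$, and allows a fraction $\alpha$ of errors in each row and column. The Kronecker product with the $n_2\times n_1$ matrix of ones turns such a pair into a member of $\mathcal P(\mu r/(n_1n_2),\alpha n_1n_2)$. It multiplies $\Phi_q$ by $(n_1n_2)^{q/2}$ and $\|\cdot\|_q^q$ by $n_1n_2$. Hence (1.1) recovers the original pair if
$$0<\alpha\mu r\le\frac14-2q,\qquad \gamma=(1+q)\Big(\frac{2\mu r}{\sqrt{n_1n_2}}\Big)^{2-q}.$$

(ii) The order of the weight is forced when $d\nu$ is of order one. Let $d$ and $l=1/\nu$ be integers. A weight that recovers all of $\mathcal P(\nu,d)$ must prefer $(J_l,0)$ to $(0,J_l)$, and $(0,J_d)$ to $(J_d,0)$. Thus $\nu^{2-q}<\gamma<d^{q-2}$. For $q=1/2$, with $d$ and $1/\nu$ of order $n$, this requires $\gamma$ of order $n^{-3/2}$. The weight $0.1n^{-1/2}$, used in [11] on random instances of moderate size, therefore cannot give uniform recovery in this regime for large $n$.

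## 3 Gap to the Limiting Threshold

We now show that no exponent attains $1/4$. We seek a perturbation that lowers $\Phi_q$ and leaves the sparse penalty unchanged, so that the weight is irrelevant.

**Lemma 3.1.** *There is an absolute constant $c_1>0$ such that, for every $0<q\le1$, some $\frac12$-incoherent $L_0\in\mathbb R^{4\times4}$ and some diagonal $H_0$ satisfy*
$$\Phi_q(L_0+H_0)-\Phi_q(L_0)\le-c_1q^3,\qquad \Phi_q(H_0)\le5.$$

*Proof.* For $0\le\xi\le1/4$, let
$$D=\operatorname{diag}(e^{-\xi},e^{\xi}),\quad v=\tfrac1{\sqrt2}(1,1)^\top,\quad u_+=\tfrac1{\sqrt5}(2,1)^\top,\quad u_-=\tfrac1{\sqrt5}(1,-2)^\top.$$
The numbers $s_\pm=v^\top D^{-1}u_\pm$ do not vanish on this interval. Put
$$L_\pm=-u_\pm v^\top/s_\pm,\qquad \kappa_\pm=\|D^{-1}u_\pm\|\,\|D^{-1}v\|.$$
The matrix $D+L_\pm$ is singular, with adjugate $D^{-1}u_\pm v^\top D^{-1}/s_\pm$. A $2\times2$ matrix and its adjugate have the same Frobenius norm. So the nonzero singular value of $D+L_\pm$ is $\kappa_\pm/|s_\pm|$.

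Define
$$Q_\pm=\frac12\begin{pmatrix}1&\pm1\\ \pm1&1\end{pmatrix},\qquad L_0=Q_+\otimes L_++Q_-\otimes L_-,\qquad H_0=I_2\otimes D.$$
The projectors onto the column and row spaces of $L_0$ are $\sum_\pm Q_\pm\otimes u_\pm u_\pm^\top$ and $I_2\otimes vv^\top$. Both have constant diagonal $1/2$. Also $\Phi_q(H_0)=4\cosh(q\xi)\le5$, and
$$f(\xi):=\Phi_q(L_0+H_0)-\Phi_q(L_0)=\sum_\pm|s_\pm|^{-q}(\kappa_\pm^q-1).$$

At $\xi=0$, we have $\kappa_\pm=1$, $\kappa_\pm'=\pm3/5$, $|s_+|=3/\sqrt{10}$ and $|s_-|=1/\sqrt{10}$. Hence $f(0)=0$. Since $1-3^{-q}\ge2q/3$,
$$f'(0)=-\tfrac35\,q\,10^{q/2}(1-3^{-q})\le-\tfrac25q^2.$$
The function $f/q$ extends smoothly to $(\xi,q)\in[0,1/4]\times[0,1]$. So $|f''|\le C_1q$ for an absolute constant $C_1\ge2$. At $\xi=2q/(5C_1)$, Taylor's formula gives $f(\xi)\le-2q^3/(25C_1)$. □

**Theorem 3.2** (Strict gap). *There is an absolute constant $c>0$ with the following property. For every $0<q\le1$ and every positive integer $d$, some pair in a class $\mathcal P(\nu,d)$ with $d\nu\le1/4-cq^3$ is not a minimizer of (1.1) for any $\gamma>0$. Hence $t_q\le1/4-cq^3$.*

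*Proof.* Take $L_0,H_0$ from Lemma 3.1, and let $l=\lceil5/(c_1q^3)\rceil+2$. Define
$$L^*=(I_l-J_l/l)\otimes L_0\otimes J_{2d},\quad S^*=I_l\otimes H_0\otimes(I_2\otimes J_d),\quad H=I_l\otimes H_0\otimes J_{2d}.$$
Then $S^*$ is $d$-sparse, and $L^*$ is $\nu$-incoherent with $d\nu=\frac14(1-1/l)$.

The nonzero entries of $S^*-H$ are those of $S^*$, up to sign and position. Thus $\|S^*-H\|_q^q=\|S^*\|_q^q$. Diagonalizing the projector $I_l-J_l/l$ gives
$$\Phi_q(L^*+H)-\Phi_q(L^*)\le(2d)^q\big[5-(l-1)c_1q^3\big]<0.$$
So $(L^*+H,S^*-H)$ has a smaller objective value for every $\gamma$. Since $l=O(q^{-3})$, the claim follows. □

Theorems 2.4 and 3.2 together prove (1.3).

## 4 Comparison with the Convex Model

The instances below have rank five and constant leverage scores, so they are as incoherent as their rank and size permit.

**Theorem 4.1** (Separation). *Let $d$ be a positive multiple of $4$, let $n=85d/4$, and let $\nu=5/n=4/(17d)$. There is a pair of $n\times n$ matrices in $\mathcal P(\nu,d)$ such that:*

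*(i) for $q=1$, it is not a minimizer of (1.1) for any $\gamma>0$;*

*(ii) for $0<q\le1/136$, it is recovered by (1.1) with $\gamma=(1+q)(2\nu)^{2-q}$.*

*In particular, $t_1\le4/17<t_q$ for $0<q<1/136$.*

*Proof.* Since $4/17=1/4-2/136$, part (ii) holds for every pair in $\mathcal P(\nu,d)$ by Theorem 2.4. For (i), we take the direct sum of two pairs. One excludes small weights and the other excludes large weights.

**Small weights.** Let $l=17d/4$ and $L_1=J_l$. Let $-S_1$ be a circulant zero–one matrix with $d$ ones in each row. Replacing $(L_1,S_1)$ by $(0,L_1+S_1)$ changes the objective by $l\,[\gamma(l-2d)-1]$. This is negative if $\gamma d<4/9$.

**Large weights.** Let the columns of $F\in\mathbb R^{5\times4}$ be an orthonormal basis of the vectors with zero sum, and let $G=\frac1{\sqrt3}[I_4,I_4,I_4]^\top$. Put
$$U_0=\frac1{\sqrt{17}}\begin{pmatrix}\sqrt5\,F\\ \sqrt{12}\,G\end{pmatrix},\qquad V_0=\frac1{\sqrt{17}}\begin{pmatrix}\sqrt5\,F\\ -\sqrt{12}\,G\end{pmatrix},\qquad S_0=\operatorname{diag}(5I_5,12I_{12}).$$
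Both $U_0$ and $V_0$ have orthonormal columns and rows of squared norm $4/17$.

Extend the columns of $F$ and $G$ to orthonormal bases of $\mathbb R^5$ and $\mathbb R^{12}$. In the resulting basis, $U_0V_0^\top+\varepsilon S_0$ is the direct sum of one scalar $5\varepsilon$, eight scalars $12\varepsilon$, and four copies of
$$\frac1{17}\begin{pmatrix}5&-\sqrt{60}\\ \sqrt{60}&-12\end{pmatrix}+\varepsilon\begin{pmatrix}5&0\\0&12\end{pmatrix}.$$
This block has determinant $60\varepsilon^2$ and squared Frobenius norm $1-14\varepsilon+169\varepsilon^2$. Its nuclear norm is therefore $(1-14\varepsilon+289\varepsilon^2)^{1/2}$. Hence, as $\varepsilon\downarrow0$,
$$\|U_0V_0^\top+\varepsilon S_0\|_*=4+73\varepsilon+O(\varepsilon^2).$$
Let $L_2=U_0V_0^\top\otimes J_d$ and $S_2=S_0\otimes J_d$. Moving $\varepsilon S_2$ from the sparse part to the low-rank part changes the objective by $\varepsilon d(73-169\gamma d)+O(\varepsilon^2)$. This is negative for small $\varepsilon>0$ if $\gamma d>73/169$.

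The pair $(L_1\oplus L_2,\ S_1\oplus S_2)$ has order $n$ and belongs to $\mathcal P(\nu,d)$. The objective is additive over direct sums, and $73/169<4/9$. So at least one of the two modifications lowers the objective for every $\gamma$. □

## 5 Concluding Remarks

The worst-case recovery threshold of the Schatten-$q$ plus $\ell_q$ model tends to the optimal value $1/4$ as $q\to0$, and stays strictly below it for every $0<q\le1$. Sufficiently small exponents provably outperform the convex model, by a margin that does not shrink with the dimension.

Three questions remain open. First, (1.3) places $1/4-t_q$ between the orders $q^3$ and $q$ without determining its exact order. Second, for the exponent used in [11], we have shown $0<t_{1/2}<1/4$, but our constants are too weak to compare $t_{1/2}$ with $t_1$. Third, it would be useful to know when a splitting method such as that of [11] reaches the global minimizer identified here.
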